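\documentclass[3p,preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}

\title{Positive/Negative Funnel Feedback for Integrators with\\ Fractional Cross-Coupling: a Threshold at Order $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berger, Ilchmann and Ryan found a nonlinear system for which a funnel feedback and its negative both succeed. We show that an infinite-dimensional linear time-invariant system can have the same property. To $m$ identical integrators, add a stable cross-coupling $(s+1)^{-a}S$ with $0<a<1$. Both polarities of their feedback succeed, from every initial value, if and only if the matrix $S$ is skew-symmetric and invertible and $a<3/4$. The norm of $S$ may be arbitrarily small, and success persists when a continuous drift and a bounded continuous perturbation are added to the derivative of the output. In the presence of such perturbations, no strictly proper rational transfer function admits both polarities.
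\end{abstract}

\end{frontmatter}

\section{Linear system with cross-coupling}

Take $m$ identical integrators, with $\R^m$-valued control $u$ and output $x$, and let the channels interact through a fading memory:
\begin{equation}\label{sys}
x(t)=x^0+\int_0^t\big(f(p(r),x(r))+bu(r)\big)\dd r+S(\kappa*u)(t),
\qquad \kappa(t):=\frac{t^{a-1}\ee^{-t}}{\Gamma(a)} .
\end{equation}
Here $b\in\R\setminus\{0\}$, $S\in\R^{m\times m}$, $a\in(0,1)$, and $*$ denotes convolution on $\R_{\ge0}$. The drift $f\colon\R^d\times\R^m\to\R^m$ is continuous, and the perturbation $p\colon\R_{\ge0}\to\R^d$ is bounded and continuous. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm.

For $f=0$, system \eqref{sys} is linear and time-invariant, with transfer function
\begin{equation}\label{tf}
\frac bs\,I+\frac{1}{(s+1)^a}\,S .
\end{equation}
The first term is the prototype $\dot x=bu$. Since $\kappa$ is a probability density, the second is $S$ times a moving average of past inputs, and its gain is $|S|$.

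Let $h(t,\xi)$ be a non-negative multiple of $\xi$, and let $\sigma\in\{-1,+1\}$. We call the feedback $u(t)=\sigma h(t,x(t))$ {\em positive} if $\sigma b>0$ and {\em negative} if $\sigma b<0$. The control objective is that of Berger, Ilchmann and Ryan \cite{BIR}.

\begin{defn}\label{succ}
The polarity $\sigma$ {\em succeeds} if the following holds for all $x^0\in\R^m$ and all bounded continuous $p$. The closed loop has a solution, each solution extends to $\R_{\ge0}$, and along each such global solution $u$ is bounded and $x(t)\to0$ as $t\to\infty$.
\end{defn}

For the prototype, positive feedback makes $|x|$ non-decreasing and so cannot succeed. In \cite{BIR}, both polarities of a funnel feedback are shown to succeed for a scalar system with the oscillating input nonlinearity $v\mapsto v\sin\ln(1+|v|)$. This is presented there as a difference between nonlinear and linear systems. We keep the feedback of \cite{BIR} and ask how close to the linear prototype such an example can be.

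Corollary \ref{main} gives the answer for \eqref{sys}. Both polarities succeed, for every continuous $f$, if
\begin{equation}\label{cond}
S^\top=-S,\qquad \det S\ne0,\qquad a<\tfrac34 .
\end{equation}
If any of these three conditions is violated, then at least one polarity fails already for $f=0$. Thus, for even $m$, an arbitrarily small stable linear addition to the prototype makes positive funnel feedback succeed. Proposition~\ref{smooth} shows that no smoother skew-symmetric kernel can do so. Proposition \ref{rational} shows that, for $f(p,x)=p$, no strictly proper rational matrix can take the place of \eqref{tf}.

\section{Feedback system}

Fix a continuously differentiable bijection $\varphi$ of $\R_{\ge0}$ satisfying $\dot\varphi\le c_\varphi(1+\varphi)$ for a constant $c_\varphi>0$. Then $\varphi(0)=0$, and $\varphi$ is increasing and unbounded. The feedback of \cite{BIR}, with the Euclidean norm in place of the modulus, is
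\begin{equation}\label{fb}
u(t)=\sigma h(t,x(t)),\qquad h(t,\xi):=\frac{\varphi(t)\xi}{1-\varphi(t)|\xi|},
\end{equation}
defined on $\cF:=\{(t,\xi)\in\R_{\ge0}\times\R^m\mid\varphi(t)|\xi|<1\}$.

A {\em solution} is a continuous function, defined on an interval $[0,\omega)$ or $[0,\omega]$, that has its graph in $\cF$ and satisfies \eqref{sys} and \eqref{fb}. We use the following standard facts on Volterra equations with locally integrable kernel and continuous nonlinearity \cite[Chapter 12]{GLS}. Solutions exist, and each extends to a maximal solution on some $[0,\omega)$. If $\omega<\infty$, then the graph of the maximal solution lies in no compact subset of $\cF$.

Write $g(t):=f(p(t),x(t))$. For negative times, put $x=x^0$ and let $\varphi$, $\kappa$, $g$ and $u$ vanish. The letter $C$ denotes positive constants that may change from line to line. We have $\kappa(s)\le Cs^{a-1}$ and $|\dot\kappa(s)|\le Cs^{a-2}$. Splitting the integral at $s=2r$ therefore gives, for each $\mu\in[0,1-a)$,
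\begin{equation}\label{kap}
\int_0^\infty|\kappa(s)-\kappa(s-r)|\,s^\mu\dd s\le Cr^{a+\mu}\qquad\forall\,r>0 .
\end{equation}

For the rest of this section, assume \eqref{cond}. The inequality $a<3/4$ is equivalent to $2a-1<2a/3$, and so we may fix $c$ with
\begin{equation}\label{c}
\max\{a/2,\;2a-1\}<c<2a/3 .
\end{equation}
We first express $Su$ as the fractional derivative of $x$ of order $a$, up to a term of order $c$.

\begin{prop}\label{inverse}
Assume \eqref{cond} and \eqref{c}. There are continuous functions $E,L\colon(0,\infty)\to\R^{m\times m}$, with $E$ integrable and $|L(r)|\le C\min\{r^{-1-a},r^{-1-c}\}$, for which the following holds. Every solution $x\colon[0,\omega)\to\R^m$, of either polarity, is locally H\"older continuous with an exponent greater than $a$ and satisfies
\begin{equation}\label{inv}
Su(t)+S(E*g)(t)=\int_0^\infty M(r)\big(x(t)-x(t-r)\big)\dd r\qquad\forall\,t\in[0,\omega),
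\end{equation}
where $M(r):=\gamma r^{-1-a}I+L(r)$ and $\gamma:=a/\Gamma(1-a)>0$.
\end{prop}

\begin{proof}
{\em Step 1: the kernels.} Put $P(s):=bI+s(s+1)^{-a}S$, using principal powers. Its eigenvalues are $b+\ii\lambda s(s+1)^{-a}$ with $\lambda$ real and non-zero. If $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$, then $0<\arg(s+1)<\arg s\le\pi/2$, and so $s(s+1)^{-a}$ has positive real part. The same is true at $\bar s$ and for $s>0$. Since also $P(0)=bI$, the matrix $P(s)$ is invertible on the closed right half-plane.

As $S$ is invertible, $P(s)^{-1}$ exists and is $O(|s|^{a-1})$ for large $s$ with $|\arg s|\le3\pi/4$. By compactness, there is $\vartheta\in(\pi/2,3\pi/4)$ such that $F:=P^{-1}$ is holomorphic near the closed sector $\Sigma:=\{|\arg s|\le\vartheta\}\cup\{0\}$. On $\Sigma$,
\[
|F(s)|\le C(1+|s|)^{a-1},\qquad |F(s)-F(0)|\le C|s| .
\]
Define
\[
\Phi(s):=sSF(s)-s^aI=\big((s+1)^a-s^a\big)I-b(s+1)^aF(s).
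\]
The first expression is $O(|s|^a)$ for $|s|\le1$, and the second is $O(|s|^{2a-1})$ for $|s|\ge1$. By \eqref{c}, it follows that $|\Phi(s)|\le C\min\{|s|^a,|s|^c\}$ on $\Sigma$. Orient $\partial\Sigma$ upwards and set
\[
E(r):=\frac1{2\pi\ii}\int_{\partial\Sigma}\ee^{rs}F(s)\dd s,\qquad
L(r):=-\frac1{2\pi\ii}\int_{\partial\Sigma}\ee^{rs}\Phi(s)\dd s .
\]
Both are real, by conjugate symmetry. On $\partial\Sigma$ we have $|\ee^{rs}|=\ee^{-r|s||\cos\vartheta|}$, which gives the bound on $L$ and $|E(r)|\le Cr^{-a}$. Since $\int_{\partial\Sigma}\ee^{rs}\dd s=0$, we may replace $F$ by $F-F(0)$ and obtain $|E(r)|\le Cr^{-2}$. Thus $E$ is integrable.

For $z>0$ and $\operatorname{Re}s<0$, we have $\int_0^\infty(1-\ee^{-zr})\ee^{rs}\dd r=z/(s(s-z))$. Fubini's theorem and Cauchy's formula give $\int_0^\infty(1-\ee^{-zr})L(r)\dd r=\Phi(z)$. In the same way, $E$ has Laplace transform $\hat E=F$. Since $\gamma\int_0^\infty(1-\ee^{-zr})r^{-1-a}\dd r=z^a$, we conclude that
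\begin{equation}\label{symbol}
\int_0^\infty(1-\ee^{-zr})M(r)\dd r=zSF(z)\qquad\forall\,z>0 .
\end{equation}

{\em Step 2: the identity.} Fix $T\in(0,\omega)$. By \eqref{kap} with $\mu=0$, the function $x$ is $a$-H\"older on $(-\infty,T]$. So is $u$, because $h$ is locally Lipschitz and $h(0,\cdot)=0$. Redefine $u$ and $g$ on $(T,\infty)$ so that both have compact support, $u$ is $a$-H\"older on $\R$, and $g$ is continuous on $\R_{\ge0}$. Continue $x$ by \eqref{sys}, with $g$ in place of $f(p,x)$. Then $x$ is bounded, and neither side of \eqref{inv} has changed on $[0,T]$.

The function $\kappa-\kappa(\cdot-r)$ has integral zero, whence
\[
(\kappa*u)(t)-(\kappa*u)(t-r)=\int_0^\infty\big(\kappa(s)-\kappa(s-r)\big)\big(u(t-s)-u(t)\big)\dd s .
\]
Now \eqref{kap}, with $0<\mu<\min\{a,1-a\}$, gives $|x(t)-x(t-r)|\le C\min\{1,r^{a+\mu}\}$. This proves the H\"older property. It also shows that the right side of \eqref{inv} converges absolutely to a bounded continuous function of $t$.

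Let $X:=x-x^0$. By \eqref{sys}, $z\hat X=\hat g+P\hat u$. By \eqref{symbol}, the right side of \eqref{inv} has Laplace transform $zSF\hat X=S\hat u+SF\hat g$. The left side is continuous and has the same transform, and so \eqref{inv} holds on $[0,T]$.
\end{proof}

\begin{prop}\label{both}
If \eqref{cond} holds then, for every continuous $f$, both polarities of \eqref{fb} succeed for \eqref{sys}.
\end{prop}

\begin{proof}
Let $x\colon[0,\omega)\to\R^m$ be a maximal solution, for arbitrary $\sigma$, $x^0$ and $p$. Write
\[
w:=\varphi x,\qquad k:=\frac1{1-|w|},\qquad\text{so that}\quad u=\sigma kw .
\]
Fix $t_0\in(0,\omega)$. Since $|x|<1/\varphi(t_0)$ on $[t_0,\omega)$, both $x$ and $g$ are bounded. We only need to prove that $k$ is bounded: then $\omega=\infty$, $u$ is bounded, and $|x|<1/\varphi\to0$. In this proof, constants may depend on the solution, but not on time.

For $t\in[t_0/2,\omega)$ and $r>0$, the growth condition on $\varphi$ gives
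\begin{equation}\label{phi}
0\le\varphi(t)-\varphi(t-r)\le C\varphi(t)\min\{1,r\},
\end{equation}
and hence
\begin{equation}\label{comm}
\big|w(t)-w(t-r)-\varphi(t)\big(x(t)-x(t-r)\big)\big|\le C\varphi(t)\min\{1,r\}.
\end{equation}
We have $|M(r)|\le Cr^{-1-a}$, and $E*g$ is bounded. Therefore \eqref{inv} and \eqref{comm} yield
\begin{equation}\label{weq}
\Big|\varphi(t)Su(t)-\int_0^\infty M(r)\big(w(t)-w(t-r)\big)\dd r\Big|\le C\varphi(t)\qquad\forall\,t\in[t_0/2,\omega).
\end{equation}

Suppose that $k$ is unbounded. Then there are times $t\in(t_0,\omega)$ at which $k(t)=\max_{[0,t]}k$ and $k(t)$ is as large as we please. For such a time, write $k_*:=k(t)$ and $\varphi_*:=\varphi(t)\ge\varphi(t_0)$, and define
\[
v(r):=w(t)-w(t-r),\qquad \beta(r):=\langle w(t),v(r)\rangle,\qquad D:=\int_0^\infty\beta(r)\,r^{-1-a}\dd r .
\]
The integral is finite by the H\"older property in Proposition \ref{inverse}. The choice of $t$ ensures that
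\begin{equation}\label{pos}
2\beta(r)-|v(r)|^2=|w(t)|^2-|w(t-r)|^2\ge0 .
\end{equation}
In particular, $\beta\ge0$. By \eqref{pos} and the Cauchy--Schwarz inequality, for $\alpha\in\{a,c\}$ (both exceed $a/2$),
\begin{equation}\label{tail}
\int_\delta^\infty|v(r)|\,r^{-1-\alpha}\dd r\le C\sqrt D\,\delta^{a/2-\alpha}\qquad\forall\,\delta>0 .
\end{equation}

{\em Step 1: an upper bound for $D$.} On $[0,t]$ we have $|u|\le k_*$. Thus \eqref{sys}, \eqref{kap} and \eqref{comm} give $|v(r)|\le C\varphi_*k_*r^a$ for $r\le1$. Take the inner product of the vector in \eqref{weq} with $w(t)$. By skew-symmetry, $\langle w(t),Su(t)\rangle=0$ for either polarity. Hence, for all $\delta\in(0,1]$,
\[
\gamma D\le C\varphi_*+C\int_0^\infty|v(r)|\,r^{-1-c}\dd r
\le C\varphi_*+C\varphi_*k_*\delta^{a-c}+C\sqrt D\,\delta^{a/2-c}.
\]
Choose $\delta=k_*^{-1/c}$ and put $\nu:=2-a/c$. By \eqref{c}, $0<\nu<1/2$. The last inequality now gives $D\le C\varphi_*k_*^\nu+C\sqrt D\,k_*^{\nu/2}$. Since $\varphi_*\ge\varphi(t_0)$, we obtain
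\begin{equation}\label{D}
D\le C\varphi_*k_*^{\nu}.
\end{equation}

{\em Step 2: a short average of the input is small.} Define $\tau>0$ by
\[
\tau^a:=\varphi_*^{-1}k_*^{-3/2}.
\]
Take $k_*\ge6$ so large that $\tau\le t_0/2$ and, by \eqref{phi}, $\varphi\ge\varphi_*/2$ on $[t-\tau,t]$. The definition of $D$ and \eqref{pos} give
\begin{equation}\label{near}
\frac1\tau\int_0^{2\tau}\beta(r)\dd r\le C\tau^aD,\qquad
\frac1\tau\int_0^{2\tau}|v(r)|\dd r\le C\sqrt{\tau^aD}.
\end{equation}
Let $\psi$ be the symmetric triangular probability density on $[0,\tau]$, extended by zero. It is bounded by $2/\tau$ and has Lipschitz constant $4/\tau^2$. Put
\[
V:=\int_0^\tau\psi(s)\varphi(t-s)u(t-s)\dd s,\qquad
\Delta(r):=\int_0^\tau\psi(s)\big(v(s+r)-v(s)\big)\dd s .
\]
Average \eqref{weq}, taken at the times $t-s$, against $\psi$. Since $S$ is invertible,
\[
|V|\le C\varphi_*+C\int_0^\infty|\Delta(r)|\,r^{-1-a}\dd r .
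\]
For $r\le\tau$, we use \eqref{near} to obtain
\[
|\Delta(r)|=\Big|\int_0^{2\tau}\big(\psi(s-r)-\psi(s)\big)v(s)\dd s\Big|\le C\,\frac r\tau\sqrt{\tau^aD}.
\]
This range therefore contributes at most $C\sqrt{D\tau^{-a}}$. For $r>\tau$ and $s\in[0,\tau]$, we have $r\ge(s+r)/2$. Thus \eqref{tail} and \eqref{near} give
\[
\int_\tau^\infty|\Delta(r)|\,r^{-1-a}\dd r
\le4\int_\tau^\infty|v(r)|\,r^{-1-a}\dd r+\frac{\tau^{-a}}a\int_0^\tau\psi(s)|v(s)|\dd s
\le C\sqrt{D\tau^{-a}} .
\]
With \eqref{D} and the definition of $\tau$, we conclude that
\begin{equation}\label{Vup}
|V|\le C\varphi_*k_*^{3/4+\nu/2}.
\end{equation}

{\em Step 3: the same average is large.} Let $J:=\{s\in[0,\tau]\mid\beta(s)>1/k_*\}$. By \eqref{near} and \eqref{D},
\[
\int_J\psi(s)\dd s\le Ck_*\tau^aD\le Ck_*^{\nu-1/2}.
\]
For $s\in[0,\tau]\setminus J$,
\[
|w(t-s)|\ge\langle w(t),w(t-s)\rangle=(1-1/k_*)^2-\beta(s)\ge1-3/k_*\ge\tfrac12 .
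\]
For such $s$, it follows that $k(t-s)\ge k_*/3$ and $\sigma\langle w(t),u(t-s)\rangle\ge k_*/6$. For $s\in J$, the latter quantity is at least $-k_*$. Hence
\[
|V|\ge\sigma\langle w(t),V\rangle\ge\varphi_*k_*\big(\tfrac1{12}-Ck_*^{\nu-1/2}\big).
\]
Comparison with \eqref{Vup} gives $\tfrac1{12}\le Ck_*^{\nu-1/2}+Ck_*^{\nu/2-1/4}$. Since $\nu<1/2$, this is false for large $k_*$. Thus $k$ is bounded.
\end{proof}

\section{Obstructions}

We now show that each condition in \eqref{cond} is needed. The first obstruction applies to every skew-symmetric kernel that is at least as regular, in the mean, as $t^{-1/4}$, whatever its size.

\begin{prop}\label{smooth}
Let $b>0$. Let $N\colon\R\to\R^{m\times m}$ be locally integrable, vanish on $(-\infty,0)$ and have skew-symmetric values. Assume that, for some $\ell>0$,
\begin{equation}\label{N}
\int_0^1|N(s)-N(s-r)|\dd s\le\ell\,r^{3/4}\qquad\forall\,r\in(0,1].
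\end{equation}
If $|x^0|$ is sufficiently large, then the positive feedback system
\[
x(t)=x^0+b\int_0^tu(r)\dd r+(N*u)(t),\qquad u(t)=h(t,x(t)),
\]
has no solution on $[0,1]$.
\end{prop}

\begin{proof}
Write $R:=|x^0|$. In this proof, constants depend only on $b$ and $\ell$, and $R$ is large in terms of $b$, $\ell$ and $\varphi(1)$. Suppose that $x$ is a solution on $[0,1]$. Then $y:=1-\varphi|x|$ is continuous and positive, $y(0)=1$, and $|u|=(1-y)/y$. For $0\le s\le t\le1$,
\begin{equation}\label{incr}
x(t)-x(s)=b\int_s^tu(r)\dd r+\int_0^t\big(N(t-r)-N(s-r)\big)u(r)\dd r ,
\end{equation}
and so, by \eqref{N},
\begin{equation}\label{osc}
|x(t)-x(s)|\le(b+\ell)(t-s)^{3/4}\max_{[0,t]}|u| .
\end{equation}
Let $t_j$ denote the first time at which $y=2^{-j}$, so that $t_0=0$, and put $\tau_j:=54R\,4^{-j}/b$. We prove by induction that every $t_j$ exists in $[0,1]$ and that $t_{j+1}-t_j\le\tau_j$. This contradicts $\min_{[0,1]}y>0$.

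Assume that $t_0,\dots,t_j$ have been found, with the stated bounds on their differences. Let $t^*$ be the largest $t\le\min\{1,t_j+\tau_j\}$ such that $y>2^{-j-1}$ on $[t_j,t)$. It is enough to show that $t^*<1$ and $t^*<t_j+\tau_j$, for then $t^*=t_{j+1}$.

Write $I_i:=[t_i,t_{i+1}]$ for $i<j$, and $I_j:=[t_j,t^*]$. Up to the end of $I_i$ we have $|u|\le2^{i+1}$. By \eqref{osc}, any two values of $x$ on $I_i$ differ by at most
\begin{equation}\label{stage}
(b+\ell)\,\tau_i^{3/4}\,2^{i+1}\le CR^{3/4}2^{-i/2}.
\end{equation}
Summing over $i$ gives $|x-x^0|\le CR^{3/4}\le R/2$ on $[0,t^*]$. Hence $\varphi(t^*)<2/R<\varphi(1)$, and so $t^*<1$. As $\tau_0\ge1$, this settles the case $j=0$.

Let $j\ge1$, and put $e(r):=x(r)/|x(r)|$ and $e_j:=e(t_j)$. Summing \eqref{stage} from $i$ to $j$ gives $|e(r)-e_j|\le CR^{-1/4}2^{-i/2}$ on $I_i$. Therefore
\[
\langle e_j,u(r)\rangle\ge\tfrac12|u(r)|,\qquad |u(r)|\,|e(r)-e_j|\le CR^{-1/4}2^{j/2}\qquad\forall\,r\in[0,t^*].
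\]
Every skew-symmetric matrix $A$ satisfies $\langle e_j,Au(r)\rangle=|u(r)|\langle e_j,A(e(r)-e_j)\rangle$. For $t\in I_j$, it now follows from \eqref{incr} and \eqref{N} that
\begin{align*}
|x(t)|-|x(t_j)|\ge\langle e_j,x(t)-x(t_j)\rangle
&\ge\frac b2\int_{t_j}^t|u(r)|\dd r-CR^{-1/4}2^{j/2}\tau_j^{3/4}\\
&\ge\frac b2\int_{t_j}^t|u(r)|\dd r-CR^{1/2}2^{-j}.
\end{align*}
Moreover, $\varphi(t)\ge\varphi(t_j)$, and $\varphi(t_j)=(1-2^{-j})/|x(t_j)|$ lies between $1/(3R)$ and $2/R$. Thus, on $I_j$,
\[
y(t)\le1-\varphi(t_j)|x(t)|\le\big(1+CR^{-1/2}\big)2^{-j}-\frac b{6R}\int_{t_j}^t|u(r)|\dd r .
\]
For large $R$, the factor in parentheses is at most $3/2$. Then $y\le\frac32\,2^{-j}\le\frac34$ on $I_j$, and so $|u|\ge2^j/6$ there. Consequently,
\[
0<y(t^*)\le\tfrac32\,2^{-j}-\frac{b\,2^j}{36R}\,(t^*-t_j).
\]
This gives $t^*-t_j<\tau_j$ and completes the induction.
\end{proof}

The second obstruction shows that the leading part of the kernel must be skew-symmetric.

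\begin{prop}\label{cone}
Let $K\colon\R_{\ge0}\to\R^{m\times m}$ be locally integrable. Assume that $K(t)/\rho(t)\to\Lambda$ as $t\downarrow0$, where $\rho$ is a positive function and $\Lambda$ is not skew-symmetric. Then there exist $\sigma$ and $x^0$ for which $x=x^0+K*u$, under the feedback \eqref{fb}, has no global solution.
\end{prop}

\begin{proof}
Choose a unit vector $e$ and a polarity $\sigma$ with $\sigma\langle e,\Lambda e\rangle>0$. There is $\varepsilon\in(0,1)$ such that
\[
\sigma\langle e,K(t)z\rangle\ge\varepsilon|K(t)z|\qquad\text{whenever } 0<t\le\varepsilon\text{ and }|z-e|\le\varepsilon .
\]
Let $x^0:=Re$, with $R$ so large that $T:=\varphi^{-1}(1/R)\le\varepsilon$, and suppose that $x$ is a solution on $[0,T]$. Let $t^*\le T$ be maximal such that $|x-x^0|\le\varepsilon R$ on $[0,t^*]$. Since $\sigma u$ is a non-negative multiple of $x/R$, on this interval we have
\[
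|x|\ge R+\langle e,K*u\rangle\ge R+\varepsilon|x-x^0| .
\]
Hence $\varphi(t^*)R<1$, that is, $t^*<T$. It follows that $|x(t^*)-x^0|=\varepsilon R$, and so $\varphi(t^*)R<1/(1+\varepsilon^2)$.

Let $s<t^*$ be the first time at which $|x-x^0|=\varepsilon^2R/2$. On $[0,s]$ we have $\varphi|x|\le(1+\varepsilon^2/2)/(1+\varepsilon^2)$, whence $|u|\le4/\varepsilon^2$. Therefore $\varepsilon^2R/2\le4\varepsilon^{-2}\int_0^\varepsilon|K(r)|\dd r$, which is false for large $R$.
\end{proof}

Combining these results, we reach the main conclusion of the note.

\begin{cor}\label{main}
Let $b\ne0$, $S\in\R^{m\times m}$ and $a\in(0,1)$. For system \eqref{sys} with feedback \eqref{fb}, the following are equivalent.
\begin{itemize}
\item[(i)] Both polarities succeed for every continuous $f$.
\item[(ii)] For $f=0$, each polarity yields a global solution from every $x^0\in\R^m$.
\item[(iii)] The matrix $S$ is skew-symmetric and invertible, and $a<3/4$.
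\end{itemize}
\end{cor}

\begin{proof}
Proposition \ref{both} shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). The kernel $K=bI+\kappa S$ satisfies $K(t)/\kappa(t)\to S$ as $t\downarrow0$, and so $S$ is skew-symmetric by Proposition \ref{cone}.

Now take $\sigma=\operatorname{sgn}(b)$. Suppose that $Se=0$ for a unit vector $e$, and let $x^0=e$. Then $e^\top S=0$, and $\zeta:=\langle e,x\rangle$ satisfies $\dot\zeta=|b|\varphi\zeta/(1-\varphi|x|)$ with $\zeta(0)=1$. Thus $|x|\ge\zeta\ge1$, which is impossible for a global solution. Hence $S$ is invertible.

Finally, if $a\ge3/4$, then $N=\sigma\kappa S$ satisfies \eqref{N}, by \eqref{kap}. Proposition \ref{smooth}, with $|b|$ and $\sigma u$ in place of $b$ and $u$, then contradicts (ii).
\end{proof}

The last obstruction shows that the infinite-dimensional part of \eqref{sys} cannot be replaced by a finite-dimensional one. No assumption is made on stability, zeros or relative degree.

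\begin{prop}\label{rational}
Let $K$ be the impulse response of a real, strictly proper, rational $m\times m$ transfer function $\hat K$. Then at most one polarity of \eqref{fb} succeeds for the system
\[
x(t)=x^0+\int_0^tp(r)\dd r+(K*u)(t).
\]
\end{prop}

\begin{proof}
The function $K$ is smooth on $\R_{\ge0}$. Put $\Lambda:=K(0)$. If $\Lambda$ is not skew-symmetric, then Proposition \ref{cone} applies with $p=0$. We show that both polarities fail in the remaining cases.

First let $\Lambda$ be skew-symmetric and invertible. Take $p=0$ and suppose that $x$ is a solution on $[0,1]$. Put $U(t):=\int_0^tu(r)\dd r$ and $\bar x(t):=\max_{[0,t]}|x|$. Integration by parts gives $x-x^0=\Lambda U+\dot K*U$. By Gronwall's lemma, $|U|\le C\bar x$, with $C$ independent of $x^0$. Furthermore,
\[
\dot x=\Lambda u+\dot K(0)U+\ddot K*U,\qquad\langle x,\Lambda u\rangle=0 .
\]
Thus $\big|\frac{\mathrm d}{\mathrm dt}|x|^2\big|\le C\bar x^2$. This gives first $\bar x(t)^2\le\ee^{Ct}|x^0|^2$ and then $|x(t)|^2\ge(2-\ee^{Ct})|x^0|^2$. Hence $|x(t_1)|\ge|x^0|/2$ at some time $t_1>0$ independent of $x^0$. For large $|x^0|$, this contradicts $\varphi(t_1)|x(t_1)|<1$.

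Now let $\Lambda$ be singular, and choose a unit vector $e$ with $e^\top\Lambda=0$. Then $se^\top\hat K(s)=Q(s)/q(s)$, with a polynomial $q$ and a polynomial row vector $Q$ of smaller degree. In the sense of distributions on $(0,\infty)$,
\[
q\big(\tfrac{\mathrm d}{\mathrm dt}\big)\,e^\top(\dot x-p)=Q\big(\tfrac{\mathrm d}{\mathrm dt}\big)u .
\]
Take $p(t):=\sum_{j\ge1}2^{-j}\cos(4^jt)\,e$, and suppose that there is a global solution with $u$ bounded and $x(t)\to0$. Let $\psi$ be a smooth probability density with compact support in $(0,\infty)$. Test the equation against $T^{-1}\psi(t/T)\exp(-\ii4^jt)$ and let $T\to\infty$. The terms containing $x$, or a derivative of $\psi$, tend to zero. We obtain
\[
2^{-j-1}|q(\ii4^j)|\le|Q(\ii4^j)|\,\sup_{t\ge0}|u(t)|\qquad\forall\,j\ge1 .
\]
This is impossible, because $|Q(\ii4^j)|/|q(\ii4^j)|=O(4^{-j})$.
\end{proof}

\section{Example: two integrators and two heated rods}

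For $i=1,2$, let the control $u_i$ drive an integrator and also supply heat to the end of a semi-infinite rod with lateral heat loss. The temperature $\theta_i(t,z)$ satisfies
\[
\partial_t\theta_i=\partial_z^2\theta_i-\theta_i\quad(z>0),\qquad
-\partial_z\theta_i(t,0)=u_i(t),\qquad\theta_i(0,\cdot)=0,
\]
and decays as $z\to\infty$. The transfer function from $u_i$ to $\theta_i(\cdot,0)$ is $(s+1)^{-1/2}$. Let each output pick up a small multiple of the end temperature in the other channel:
\[
x_1(t)=x_1^0+\int_0^tu_1(r)\dd r-\varepsilon\,\theta_2(t,0),\qquad
x_2(t)=x_2^0+\int_0^tu_2(r)\dd r+\varepsilon\,\theta_1(t,0).
\]
This linear system is \eqref{sys} with $f=0$, $b=1$, $a=1/2$ and $S=\varepsilon\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $\varepsilon=0$ it reduces to $\dot x=u$, and under $u=h(t,x)$ every solution with $x^0\ne0$ reaches the boundary of $\cF$ in finite time. For every $\varepsilon\ne0$, Corollary \ref{main} shows that both $u=h(t,x)$ and $u=-h(t,x)$ succeed.

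\section{Discussion}

Funnel control originates in \cite{IRS} and is surveyed in \cite{survey}. An unknown control direction is usually handled, following Nussbaum \cite{Nus}, by an oscillating function in the controller. The closest predecessor of this note is \cite{BIR}, which moves that function into the system. The question, the objective and the feedback studied here all come from that paper. In \eqref{sys}, the input enters linearly and no such function is present.

For infinite-dimensional systems, funnel control has been established under an integer relative degree \cite{BPS} and under passivity \cite{RS,PRS,GHPR}. System \eqref{sys}, subject to \eqref{cond}, has neither property. Its transfer function \eqref{tf} decays like $s^{-a}$, and its Hermitian part is indefinite at every non-zero point of the imaginary axis.

Two ideas in the proof of Proposition \ref{both} are borrowed from nonlocal diffusion. Inequality \eqref{pos} is the identity behind the pointwise estimate of C\'ordoba and C\'ordoba \cite{CC}; for time derivatives, see also \cite{Ali}. Showing that a nonlocal dissipation such as $D$ must be large at an extremum is the idea of the nonlinear maximum principles of Constantin and Vicol \cite{CV}. The contour integrals in Proposition \ref{inverse} are a standard tool for sectorial transfer functions.

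The threshold $3/4$ is not visible from constant gains. Let $S$ be skew-symmetric and invertible, and let $a\in(0,1)$ be arbitrary. Under $u=kx$ with $k\in\R$, the closed-loop poles of \eqref{tf} solve
\[
k=\frac{s}{b+\ii\lambda s(s+1)^{-a}},\qquad\ii\lambda\text{ an eigenvalue of }S .
\]
In the closed right half-plane, the right side is bounded on bounded sets. For large $s$ it is asymptotic to $s^a/(\ii\lambda)$, and hence is not real. Thus every sufficiently large $|k|$, of either sign, leaves no pole in that half-plane. Nevertheless, positive funnel feedback fails for $a\ge3/4$.

A heuristic calculation explains the number. For the prototype under positive feedback, the distance to the boundary of $\cF$ is of order $\tau^{1/2}$ at time $\tau$ before impact, and the input is of order $\tau^{-1/2}$. The skew-symmetric coupling turns $x$ through an angle of order $\tau^{a-1/2}$. Turning affects $|x|$ only to second order, that is, by $\tau^{2a-1}$. As $\tau\to0$, this outweighs $\tau^{1/2}$ exactly when $a<3/4$.

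\section{Conclusion}

A system need not be nonlinear for a funnel feedback and its negative both to succeed. Two integrators with an arbitrarily weak diffusive cross-coupling suffice, and within the family \eqref{sys} the conditions \eqref{cond} are exact.

The result is not a design recommendation. An arbitrarily small symmetric part in $S$ causes one polarity to fail from some initial value, and no bound on the input that is uniform in $S$ is asserted. The value $3/4$ has been established for the particular feedback \eqref{fb}. We have not decided whether a general convolution system with an odd number of channels can admit both polarities. For a single channel, Proposition \ref{cone} excludes every kernel that has a fixed strict sign near $t=0$.

\end{document}
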